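\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\n}{\medskip\noindent}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Convergence of Symmetric Markov Equilibria to\\ Monotone Mean-Field Games with Ergodic Cost:\\ Bounded Controls on Tori of Dimension at Most Three}
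\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-person stochastic differential games with long-time-average cost in which each player observes the current positions of all the others. Their Markov Nash equilibria are described by the ergodic Bellman system of Bensoussan and Frehse, whose large population limit was stated as an open problem by Cardaliaguet and Rainer. We prove that every sequence of symmetric solutions converges to the ergodic Mean-Field Game, provided the state space is a torus of dimension $d\le3$, the controls are bounded, and the data are smooth with a Lasry--Lions monotone coupling. The values and the feedbacks converge at rate $N^{-1/2}$, and the invariant measure has entropy bounded in $N$ with respect to the product of the mean-field distributions. We assume no smallness of the coupling and no a priori estimate on the solutions.
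\end{abstract}

\section{Introduction}

Let $N$ players move on the torus $\T^d$ according to
\begin{equation}\label{sde}
dX^i_t=\alpha^i_t\,dt+\sqrt2\,dW^i_t,\qquad X^i_0=x^i,\qquad i=1,\dots,N,
\end{equation}
with independent Brownian motions $W^i$. Player $i$ observes the whole vector $X_t$ and chooses $\alpha^i$ so as to minimize
\begin{equation}\label{cost}
J^i=\liminf_{T\to\infty}\frac1T\,\E\int_0^T\Big(L(X^i_t,\alpha^i_t)+F(X^i_t,m^i_{X_t})\Big)dt,
\qquad m^i_x:=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}.
\end{equation}
Here $L(\xi,a)=\sup_p\{-a\cdot p-H(\xi,p)\}$ for a given convex Hamiltonian $H$.

Two systems of PDEs are attached to this game. The first is the Bellman, or Nash, system of Bensoussan and Frehse \cite{BF},
\begin{equation}\label{nash}
-\Delta v^i+H(x^i,\nabla_iv^i)+\sum_{j\ne i}H_p(x^j,\nabla_jv^j)\cdot\nabla_jv^i+\lambda^i=F(x^i,m^i_x)\quad\text{in }\T^{Nd}.
\end{equation}
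Its solutions give Nash equilibria in stationary feedback form. The second is the Mean-Field Game system of Lasry and Lions \cite{LL}, made of a Hamilton--Jacobi--Bellman (HJB) and a Kolmogorov--Fokker--Planck (KFP) equation,
\begin{equation}\label{mfg}
\left\{\begin{array}{l}
-\Delta u+H(\xi,\nabla u)+\hat\lambda=F(\xi,\hat m),\\[2pt]
-\Delta\hat m-\Div\big(\hat m\,H_p(\xi,\nabla u)\big)=0,\qquad \hat m>0,\quad\int\hat m=1,
\end{array}\right.\qquad\text{in }\T^d .
\end{equation}
We address two questions as $N\to\infty$.

\n 1. Do the values $\lambda^i$ tend to $\hat\lambda$?

\n 2. Do the equilibrium feedbacks tend to the mean-field feedback, and do the players become independent with law $\hat m$?

\medskip
Bardi and Priuli \cite{BP} write down both systems for linear-quadratic games. Following \cite{LL}, they replace \eqref{nash} by $N$ pairs of HJB--KFP equations, derived under the ansatz that $v^i$ is a function of $x^i$ alone. These equations describe players who observe only themselves, and it is their limit that is computed in \cite{BP}. Our questions ask whether the ansatz becomes correct in a large population.

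We answer both positively for symmetric solutions of \eqref{nash}. We assume that $d\le3$, that $H$ is smooth with bounded optimal controls and control costs, and that $F$ is smooth and monotone; see {\bf(H)} and {\bf(F)} below. Let $\lambda^N$ be the common value, $\alpha^i$ the equilibrium feedbacks, $\pi^N$ their invariant measure, and $\hat\alpha$ the mean-field feedback. Then
\[
|\lambda^N-\hat\lambda|\le\frac C{\sqrt N},\qquad
\int|\alpha^i(x)-\hat\alpha(x^i)|^2d\pi^N\le\frac CN,\qquad
\Ent(\pi^N|\hat m^{\otimes N})\le C.
\]
Moreover, the full gradient of $v^i(x)-u(x^i)$ tends to zero in $L^2(\pi^N)$, which justifies the ansatz. Uniqueness for \eqref{nash} is not known, and the estimates hold for all its symmetric solutions.

The difficulty is that \eqref{nash} has no terminal condition. The population might store information in its configuration for a very long time. A player whose influence on the others is of order $1/N$ could then have an incentive of order one to use it. We exclude this in three stages.

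First, we show that the population cannot remember which player is which: $v^i-v^k$ is bounded uniformly in $N$. This rests on near collisions of Brownian particles, and it is the reason for the restriction $d\le3$. Next, we start the game at a maximum or a minimum point of the average of $v^i(x)-u(x^i)$. From there the average is nearly a martingale of constant sign, so its fluctuations are small and the play is close to the mean-field one. Finally, we prove that the set where this average is nearly maximal and the set where it is nearly minimal both have $\hat m^{\otimes N}$-measure larger than $1/2$. Hence they intersect, which bounds the oscillation of the value functions.

For players who observe only their own state, the ergodic large population limit is studied in \cite{LL,Fel,BP,ABC}; see \cite{BaFe} for the relation between the two $N$-person systems. With full information and a finite horizon, convergence was proved by Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, who also take $H$ globally Lipschitz, and by Lacker \cite{La}. Cardaliaguet and Rainer \cite{CR} showed that with ergodic cost and strategies with memory the limit values fill an interval, even though \eqref{mfg} has a unique solution. They stated the convergence of \eqref{nash} as an open problem. Their formulation has arbitrary $d$ and a Hamiltonian of quadratic growth, and in that generality the problem remains open.

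More recently, Redaelli \cite{Re} obtained the limit for one distinguished quadratic solution of strongly displacement monotone linear-quadratic systems. Tangpi and Zhang \cite{TZ} treated open-loop ergodic equilibria under displacement monotonicity; see also \cite{CZ} for turnpike estimates under that condition. We know of no earlier result covering all symmetric solutions of \eqref{nash}.

Three of our tools are borrowed. They are the duality argument of \cite{LL}, the averaging over the players of the Girsanov densities of their deviations, from \cite{La}, and the exponential decay for the linearized Mean-Field Game, from \cite{CLLP,CP}.

Section \ref{s2} contains the assumptions and some standard facts. Section \ref{s3} compares the value functions of different players. Sections \ref{s4} and \ref{s5} answer the first and the second question. Section \ref{s6} gives examples and discusses the hypotheses.

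\section{Preliminaries}\label{s2}

\subsection{Notation and assumptions}

We write $\Av a^i=N^{-1}\sum_ia^i$ and $m_x=\Av\delta_{x^i}$. On $\T^{Nd}$, $\nabla_i$ is the gradient in $x^i$, while $\nabla$ and $\Delta$ act on all variables. All finite-dimensional norms are Euclidean. Relative entropy is denoted by $\Ent(\cdot|\cdot)$.

The norms of the Sobolev spaces $H^4(\T^d)$ and $H^{-4}(\T^d)$ are $\|\cdot\|$ and $\|\cdot\|_*$, their pairing is $\langle\cdot,\cdot\rangle$, and $H^{-4}_0$ is the subspace of distributions with zero mass. For $d\le3$ we have $H^3\subset C^1$ and $H^4\subset C^2$, and probability measures form a bounded subset of $H^{-2}$.

\begin{description}
\item{\bf(H)} $d\le3$, $H\in C^\infty(\T^d\times\R^d)$, and for some $M\ge1$
\[
|H_p|\le M,\qquad 0\le H_{pp}\le M\,\mathrm I_d,\qquad |p\cdot H_p-H|\le M .
\]
\item{\bf(F)} For every probability measure $m$ the function $F(m):=F(\cdot,m)$ is in $C^\infty(\T^d)$. There are linear maps $F'(m):H^{-4}_0\to H^4$ of norm at most $M$ such that, for all $m,m'$,
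\[
\|F(m')-F(m)-F'(m)(m'-m)\|\le M\|m'-m\|_*^2,\qquad \langle F(m')-F(m),m'-m\rangle\ge0 .
\]
\end{description}

A family of functions $(v^1,\dots,v^N)$ is \emph{symmetric} if
\[
v^i(x^{\sigma(1)},\dots,x^{\sigma(N)})=v^{\sigma(i)}(x)\quad\text{for all $i$ and all permutations $\sigma$.}
\]
A \emph{symmetric solution} of \eqref{nash} is a $C^2$ solution with this property and with $\lambda^i=\lambda^N$ for all $i$. Constants $c,C$, and those in $O(\cdot)$, depend on the data but not on $N$, on the solution, or on the initial state.

\subsection{The two systems}

Given a solution of \eqref{nash}, we set
\[
\alpha^i(x)=-H_p(x^i,\nabla_iv^i),\qquad \cL=\Delta+\sum_j\alpha^j\cdot\nabla_j,
\]
and we call $\pi^N$ the invariant probability measure of $\cL$. Then \eqref{nash} reads
\begin{equation}\label{poisson}
-\cL v^i+\lambda^i=L(x^i,\alpha^i)+F(x^i,m_x^i).
\end{equation}
The right-hand side is bounded. Integrating against $\pi^N$ bounds $\lambda^i$, so $|\cL v^i|\le C$.

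\begin{prop}
Under {\bf(H)} and {\bf(F)}, system \eqref{nash} has a symmetric solution for every $N\ge2$. The corresponding feedbacks form a Nash equilibrium with $J^i=\lambda^N$. System \eqref{mfg} has a smooth solution.
\end{prop}

\noindent{\it Sketch of the proof.} This is classical \cite{BF,LL}. Freeze the gradients $\nabla_iv^i$ that appear in $\alpha^i$, and solve the linear equations \eqref{poisson}. For fixed $N$ the normalized solutions are bounded in $W^{2,p}$ for every $p<\infty$, independently of the frozen gradients. Symmetry is preserved, so Schauder's theorem applies. The Nash property follows from It\^o's formula. System \eqref{mfg} is treated by a similar fixed point argument.~~$\diamond$

\medskip
We fix a solution of \eqref{mfg} and set
\[
\hat\alpha=-H_p(\cdot,\nabla u),\qquad \Gamma=H_{pp}(\cdot,\nabla u),\qquad \cA=\Delta+\hat\alpha\cdot\nabla,\qquad \rho=\hat m^{\otimes N}.
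\]
Let $H^4_0=\{V\in H^4:\langle V,\hat m\rangle=0\}$. The semigroups $e^{t\cA}$ on $H^4_0$ and $e^{t\cA^*}$ on $H^{-4}_0$ have norm at most $Ce^{-\omega t}$ for some $\omega>0$.

\subsection{Diffusions with bounded drift}

\begin{prop}\label{facts}
The following facts hold, after decreasing $\omega$ if necessary.
\begin{description}
\item{\it(i)} Let $dZ=\beta_tdt+\sqrt2\,dW$ on $\T^n$, with $\beta$ adapted and bounded. For $0<t-s\le2$, the law of $Z_t$ given the past at time $s$ has density at most $C\,p_{C(t-s)}(\cdot-Z_s)$, where $p$ is the heat kernel. If $t-s\ge1$, this density is at least $c>0$. The constants depend only on $n$ and $\sup|\beta|$.

\item{\it(ii)} Let $d\eta=(\cA^*\eta+h_t)dt+d\cM_t$ in $H_0^{-4}$, where the quadratic variation of the martingale $\cM$ grows at rate at most $K/N$. Put $\eta^1_t=\int_0^te^{(t-s)\cA^*}h_sds$ and $\eta^2=\eta-\eta^1$. For every bounded stopping time $\tau$,
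\[
\int_0^\tau\|\eta^1\|_*^k\le C\int_0^\tau\|h\|_*^k\quad(k=1,2),\qquad
\E\int_0^\tau\|\eta^2\|_*^2\le C\,\E\Big(\|\eta_0\|_*^2+\frac{K\tau}N\Big).
\]

\item{\it(iii)} Let $dZ^i=(\hat\alpha(Z^i)+z^i_t)dt+\sqrt2\,dW^i$, $i=1,\dots,N$, with $z^i$ adapted and $|z^i|\le2M$. Let $E_t$ be the entropy of the law of $Z_t$ relative to $\rho$. Then
\[
E_t\le CNe^{-\omega t}+\int_0^te^{-\omega(t-s)}\,\E\sum_i|z^i_s|^2ds\qquad(t\ge1).
\]
If $z=0$, then $E_t\le e^{-\omega t}E_0$.
\end{description}
\end{prop}

\noindent{\it Sketch of the proof.} The time marginals of an It\^o process solve the KFP equation whose drift is the conditional expectation of the original drift given the position. So {\it(i)} is Aronson's two-sided Gaussian estimate \cite{Ar}.

Part {\it(ii)} follows from Young's convolution inequality and It\^o's isometry, applied to $\cM$ stopped at $\tau$.

For {\it(iii)}, the KFP equation gives $E_t'\le-\frac12\mathcal I_t+\frac12\E\sum_i|z^i_t|^2$, where $\mathcal I_t$ is the Fisher information relative to $\rho$. The logarithmic Sobolev inequality for $\hat m$ tensorizes \cite[Ch.~5]{BGL}, so $\mathcal I_t\ge2\omega E_t$. Finally $E_1\le CN$ by Girsanov's theorem.~~$\diamond$

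\subsection{The linearized Mean-Field Game}

Define bounded operators $\cB:H^4_0\to H^{-4}_0$ and $\cC:H^{-4}_0\to H^4_0$ by
\[
\cB V=\Div(\hat m\,\Gamma\nabla V),\qquad \cC\mu=F'(\hat m)\mu-\langle F'(\hat m)\mu,\hat m\rangle .
\]
Since $\Gamma\ge0$, we have $\|\cB V\|_*^2\le-C\langle V,\cB V\rangle$. Monotonicity gives $\langle\cC\mu,\mu\rangle\ge0$, first for smooth $\mu$ and then by density. Consider on $[0,\infty)$ the system
\begin{equation}\label{lin}
\begin{aligned}
\mu(t)&=e^{t\cA^*}\mu(0)+\int_0^te^{(t-s)\cA^*}(\cB V+h_1)(s)\,ds,\\
V(t)&=\int_t^\infty e^{(s-t)\cA}(\cC\mu+h_2)(s)\,ds .
\end{aligned}
\end{equation}
The next lemma is a version of the estimates in \cite{CLLP,CP}.

\begin{lem}\label{linlem}
There are $\gamma>0$ and a bounded operator $\cK:H^{-4}_0\to H^4_0$ such that the semigroup $G_t$ generated by $\cA^*+\cB\cK$ has norm at most $Ce^{-\gamma t}$. Moreover, every bounded solution of \eqref{lin} satisfies
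\[
\|V(0)-\cK\mu(0)\|\le C\int_0^\infty e^{-\gamma t}\big(\|h_1\|_*+\|h_2\|\big)dt .
\]
\end{lem}

\noindent{\it Proof.} Replace $\cC$ by $\theta\cC$ with $\theta\in[0,1]$, and let $a=\pm\gamma$ with $\gamma\le\omega/2$. Let $B$ be the norm of $e^{at}(\|\mu\|_*+\|V\|)$ in $L^2\cap L^\infty$, assumed finite. Let $E$ be $\|\mu(0)\|_*$ plus the norm of $e^{at}(\|h_1\|_*+\|h_2\|)$ in $L^1+L^2$. Let $J$ be the $L^2$ norm of $e^{at}\|\cB V\|_*$.

Young's inequality in \eqref{lin} gives $B\le C(E+J)$. Multiply the identity
\[
\tfrac d{dt}\langle V,\mu\rangle=\langle V,\cB V+h_1\rangle-\langle\theta\cC\mu+h_2,\mu\rangle
\]
by $e^{2at}$ and integrate. This gives $J^2\le C(BE+\gamma B^2)$. Hence $B\le CE$ for $\gamma$ small, uniformly in $\theta$.

For $\theta=0$ the system is solved explicitly. By the method of continuity with $a=\gamma$, it is solvable for $\theta=1$ as well. For $h_1=h_2=0$ we thus have a unique solution with $B<\infty$, and we set $\cK\mu(0)=V(0)$. Uniqueness gives $V(t)=\cK\mu(t)$, so $\mu(t)=G_t\mu(0)$ and $G_t$ decays as claimed.

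For the last assertion, subtract this solution from the given one and use $a=-\gamma$.~~$\diamond$

\section{Comparison of identical players}\label{s3}

The result of this section concerns linear equations. Each function $\phi^i$ below may have an oscillation that is exponentially large in $N$.

\begin{thm}\label{T1}
Let $d\le3$ and $M\ge1$. Let $\cL=\Delta+\sum_jb^j\cdot\nabla_j$ on $\T^{Nd}$, with $b^j$ continuous and $|b^j|\le M$. If $(\phi^1,\dots,\phi^N)$ is a symmetric family of $C^2$ functions with $|\cL\phi^i|\le1$, then
\[
|\phi^i(x)-\phi^k(x)|\le C\qquad\text{for all }x,i,k,
\]
where $C$ depends only on $M$.
\end{thm}

\noindent{\it Proof.} By adding dummy coordinates we may take $d=3$. Let $y^i=\phi^i-\Av\phi^j$ and $Y=\max_{i,x}|y^i(x)|$. For fixed $N$, $Y$ is bounded by elliptic estimates and symmetry. So if the theorem fails, there is a sequence of examples with $N\to\infty$ and $Y\to\infty$. Changing signs, we may assume $Y=\max_{i,x}y^i(x)$. The functions $a^i=1-y^i/Y$ satisfy
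\begin{equation}\label{aa}
0\le a^i\le2,\qquad \Av a^i=1,\qquad |\cL a^i|\le2/Y\to0,
\end{equation}
and one of them vanishes at some point. We will show that smallness of $a^i$ spreads from player to player through near collisions, until it contradicts \eqref{aa}. Put $\ve=N^{-3/5}$, and let $X$ be the diffusion generated by $\cL$.

\n{\bf Step 1.} Let $h=a^i-a^k$. In supremum norms, $|h|_\infty\le2$ and $|\Delta h|_\infty\le1+M\sqrt N|\nabla h|_\infty$. In every dimension the heat semigroup satisfies $|\nabla e^{s\Delta}f|_\infty\le s^{-1/2}|f|_\infty$. From $h=e^{t\Delta}h-\int_0^te^{s\Delta}\Delta h\,ds$ we get
\[
|\nabla h|_\infty\le2t^{-1/2}+2t^{1/2}\big(1+M\sqrt N|\nabla h|_\infty\big).
\]
The choice $t^{-1/2}=4M\sqrt N$ gives $|\nabla h|_\infty\le C\sqrt N$. By symmetry $h=0$ where $x^i=x^k$. Therefore
\begin{equation}\label{close}
|a^i(x)-a^k(x)|\le CN^{-1/10}\qquad\text{if }|x^i-x^k|\le\ve .
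\end{equation}

\n{\bf Step 2.} Let $O_{ik}$ be the Lebesgue measure of $\{t\in[1,2]:|X^i_t-X^k_t|\le\ve\}$. For distinct $i,j,k$ and any initial state,
\begin{equation}\label{occ}
\E O_{ik}\ge c\ve^3,\qquad \E O_{ik}^2\le C\ve^5,\qquad \E[O_{ik}O_{jk}]\le C\ve^6 .
\end{equation}
To see this, apply Proposition \ref{facts}{\it(i)} to the two or three players involved. Their joint density at times in $[1,2]$ lies between $c$ and $C$, which gives the first bound.

For $s<t$, the conditional probability at time $s$ of $|X^j_t-X^k_t|\le\ve$ is at most $\vartheta_{t-s}(X^j_s-X^k_s)$, for a function satisfying
\[
\vartheta_{t-s}\le C\min\{1,\ve^3(t-s)^{-3/2}\},\qquad \int_{\T^3}\vartheta_{t-s}\le C\ve^3 .
\]
The time integral of the minimum is $O(\ve^2)$, which gives the second bound. The estimate of $\int\vartheta_{t-s}$ gives the third.

\n{\bf Step 3.} Call a sequence of sets $I\subset\{1,\dots,N\}$ \emph{low} if $\max_{i\in I}a^i(x)\to0$ for some sequence of points $x$. Suppose $I$ is low and $1\le|I|\le2N/3$. We claim that there is a low $I'$ with
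\begin{equation}\label{grow}
|I'|\ge(1-o(1))\big(|I|+c\,nN\ve\big),\qquad n:=\min\{|I|,\lfloor1/\ve\rfloor\}.
\end{equation}

Start $X$ at $x$. Choose $\theta\to0$ with $\max_{i\in I}a^i(x)+4/Y=o(\theta)$. By \eqref{aa} and optional stopping, the events $\Omega_i=\{\sup_{t\le2}a^i(X_t)\le\theta\}$ have probability $1-o(1)$, uniformly for $i\in I$. Pick $I_0\subset I$ with $n$ elements, and for $k\notin I$ set
\[
Z_k=\sum_{i\in I_0}\one_{\Omega_i}O_{ik}.
\]
Since $N\ve\ge1$, \eqref{occ} gives $\E(\sum_{k\notin I}O_{ik})^2\le CN^2\ve^6$. By the Cauchy--Schwarz inequality,
\[
\sum_{k\notin I}\E Z_k\ge\sum_{i\in I_0}\big(c/3-C\,\PP(\Omega_i^c)^{1/2}\big)N\ve^3\ge c'nN\ve^3 .
\]
Since $n\ve\le1$, we also have $\E Z_k^2\le Cn\ve^5$. Hence
\[
\sum_{k\notin I}\PP(Z_k>0)\ge\frac{(\sum_k\E Z_k)^2}{\sum_k\E Z_k^2}\ge c\,nN\ve .
\]

If $Z_k>0$, then by \eqref{close} the process $a^k(X_t)$ is at most $\theta':=\theta+CN^{-1/10}$ at some time $t\le2$. Put $\theta''=(\theta'+4/Y)^{1/2}$. Conditionally on the past at the first such time, Markov's inequality shows that $a^k(X_2)\le\theta''$ with probability at least $1-\theta''$.

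Thus the expected cardinality of $\{k:a^k(X_2)\le\theta''\}$ is at least the right-hand side of \eqref{grow}. A suitable realization of $X_2$ provides $I'$.

\n{\bf Step 4.} There is a low singleton. Two applications of \eqref{grow} give low sets of size at least $cN^{2/5}$ and then $cN^{4/5}\ge1/\ve$. Each further application adds at least a fixed fraction of $N$. After a number of steps independent of $N$ we have a low set with more than $2N/3$ elements. At the corresponding points $\Av a^i\le2/3+o(1)$, which contradicts \eqref{aa}.~~$\diamond$

\section{The $N$-person game and its value}\label{s4}

\begin{thm}\label{T2}
Assume {\bf(H)} and {\bf(F)}. For every $N\ge2$, every symmetric solution of \eqref{nash} satisfies $|\lambda^N-\hat\lambda|\le CN^{-1/2}$.
\end{thm}

From now on we fix a symmetric solution, and $X$ is the equilibrium process. Functions of $x$ under a time integral are evaluated at $X_t$. We may assume that $N$ is large. Set
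\[
w^i=v^i-u(x^i),\qquad \Psi=\Av w^i,\qquad y^i=w^i-\Psi,\qquad z^i=\alpha^i-\hat\alpha(x^i),
\]
\[
\mu=m_x-\hat m,\qquad \tilde F=F(m_x)-F(\hat m),\qquad \tilde\lambda=\lambda^N-\hat\lambda .
\]
Theorem \ref{T1} gives $|y^i|\le C$, and {\bf(F)} gives $\|\tilde F\|\le C\|\mu\|_*$.

With $p=\nabla_iv^i$ and $\hat p=\nabla u(x^i)$, define
\begin{align*}
\ell^i&=H(x^i,\hat p)-H(x^i,p)-H_p(x^i,p)\cdot(\hat p-p),\\
\ell^i_*&=H(x^i,p)-H(x^i,\hat p)-H_p(x^i,\hat p)\cdot(p-\hat p).
\end{align*}
By {\bf(H)},
\begin{equation}\label{breg}
\ell^i,\ \ell^i_*\ge\frac{|z^i|^2}{2M},\qquad \ell^i\le C\min\{1,|\nabla_iw^i|^2\},\qquad \ell^i+\ell^i_*=-z^i\cdot\nabla_iw^i .
\end{equation}
Subtracting the HJB equation in \eqref{mfg} from \eqref{nash} gives
\begin{equation}\label{weq}
-\cL w^i=\ell^i+\tilde F(x^i)-\tilde\lambda+O(1/N).
\end{equation}
We measure the distance from the mean-field equilibrium by the bounded function
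\[
\cE=\Av\ell^i+\|\mu\|_*^2 .
\]
Averaging \eqref{weq}, we get
\begin{equation}\label{psieq}
|\cL\Psi-\tilde\lambda|\le C\big(\cE+\|\mu\|_*+1/N\big)\le C\big(\cE^{1/2}+1/N\big).
\end{equation}
Finally, by It\^o's formula,
\begin{equation}\label{mueq}
d\mu=\big(\cA^*\mu-\Div\Av(z^i\delta_{X^i})\big)dt+d\cM_t,
\end{equation}
where the quadratic variation of $\cM$ in $H^{-4}$ grows at rate at most $C/N$.

\begin{lem}\label{energy}
For every initial state and every bounded stopping time $\tau$,
\[
\E\int_0^\tau\cE\,dt\le C+\frac CN\,\E\int_0^\tau\big(1+|\nabla\Psi|^2\big)dt .
\]
\end{lem}

\noindent{\it Proof.} {\bf Step 1.} We attach to each player a weight $r^i$. It is a capped version of the Girsanov density that changes his control into $\hat\alpha$. Let $R>2$, to be fixed later. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ on $[0,2R]$ and to $0$ on $[3R,\infty)$. Solve
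\[
dr^i=-\tfrac1{\sqrt2}\,\chi^ir^iz^i\cdot dW^i+(\bar k-k^i)\,dt,\qquad r^i_0=1,
\]
where $\chi^i=\chi(r^i)$, $k^i=(r^i-R)_+$ and $\bar k=\Av k^i$. The weights stay in $(0,3R]$, and $(1-\chi^i)r^i\le2k^i$.

The mean $\bar r=\Av r^i$ is a martingale whose quadratic variation grows at rate at most $C_R/N$. Here only the constants written $C_R$ depend on $R$. Let $\sigma$ be the minimum of $\tau$ and the exit time of $\bar r$ from $(1/2,2)$.

The process $\Av(r^i\log r^i-r^i+1)$ is nonnegative and starts from $0$. Its drift is
\[
\Av\big(\tfrac14(\chi^i)^2r^i|z^i|^2+(\bar k-k^i)\log r^i\big).
\]
Up to time $\sigma$ we have $\Av\log r^i\le\log2$, and $k^i\log r^i\ge k^i\log R$. By \eqref{breg},
\begin{equation}\label{kill}
\log(R/2)\;\E\int_0^\sigma\bar k\le C\,\E\int_0^\sigma\Av(\chi^ir^i\ell^i_*).
\end{equation}

\n{\bf Step 2.} The distribution $\eta=\Av(r^i\delta_{X^i})-\bar r\,\hat m$ satisfies the equation in Proposition \ref{facts}{\it(ii)}, with $K=C_R$ and
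\[
h=-\Div\Av\big((1-\chi^i)r^iz^i\delta_{X^i}\big)+\Av\big((\bar k-k^i)\delta_{X^i}\big),\qquad\|h\|_*\le C\bar k .
\]
So $\eta=\eta^1+\eta^2$, where
\[
\int_0^\sigma\|\eta^1\|_*\le C\int_0^\sigma\bar k,\qquad \E\int_0^\sigma\|\eta^2\|_*^2\le C_R\Big(1+\frac{\E\sigma}N\Big).
\]

\n{\bf Step 3.} The process $\Av(r^iy^i)$ is bounded by $C$ up to time $\sigma$. We compute its drift from \eqref{weq}, \eqref{breg} and $\nabla_iy^i=\nabla_iw^i-\nabla_i\Psi$. It equals
\begin{multline*}
\bar r\Av\ell^i+\Av(\chi^ir^i\ell^i_*)+\bar r\langle\tilde F,\mu\rangle-\langle\tilde F,\eta\rangle+\Av(\chi^ir^iz^i\cdot\nabla_i\Psi)\\
-\Av\big((1-\chi^i)r^i\ell^i\big)+\Av\big((\bar k-k^i)y^i\big)+O(1/N).
\end{multline*}
The third term is nonnegative by monotonicity. The two averages in the second line are $O(\bar k)$, because $\ell^i$ and $y^i$ are bounded. The time integral of $|\langle\tilde F,\eta^1\rangle|$ is at most $C\int\bar k$.

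By \eqref{kill}, we can fix $R$ so large that these three contributions are absorbed by the second term. This leaves
\[
\E\int_0^\sigma\Av\ell^i\le C+C\,\E\int_0^\sigma\Big(\|\mu\|_*\|\eta^2\|_*+(\Av\ell^i)^{1/2}\frac{|\nabla\Psi|}{\sqrt N}+\frac1N\Big).
\]
Proposition \ref{facts}{\it(ii)}, applied to \eqref{mueq}, gives
\[
\E\int_0^\sigma\|\mu\|_*^2\le C+C\,\E\int_0^\sigma\Big(\Av\ell^i+\frac1N\Big).
\]
Young's inequality now proves the lemma with $\sigma$ in place of $\tau$.

\n{\bf Step 4.} If $\sigma<\tau$, reset all weights to $1$ and repeat the argument conditionally. We have
\[
\PP(\sigma<\tau)\le4\,\E(\bar r_\sigma-1)^2\le C\,\E\sigma/N .
\]
So the expected number of cycles is at most $1+C\,\E\tau/N$. Summing over the cycles ends the proof.~~$\diamond$

\n{\it Proof of Theorem \ref{T2}.} Let $f$ be one of the two functions $\max\Psi-\Psi$ and $\Psi-\min\Psi$. Start $X$ at a zero of $f$. Given $1\le T\le N$ and $0<\Lambda\le\sqrt N$, put
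\begin{equation}\label{tau}
\tau=T\wedge\inf\{t:f(X_t)=\Lambda\},\qquad I=\E\int_0^\tau\cE,\qquad D=\E\int_0^\tau|\cL\Psi| .
\end{equation}
It\^o's formula for $f$ gives $\E f(X_\tau)\le D$. Together with It\^o's formula for $f^2$, this yields
\begin{equation}\label{qv}
\PP(\tau<T)\le D/\Lambda,\qquad 2\,\E\int_0^\tau|\nabla\Psi|^2\le3\Lambda D .
\end{equation}
Lemma \ref{energy} and \eqref{psieq} then give
\begin{equation}\label{ID}
I\le C\Big(1+\frac D{\sqrt N}\Big),\qquad \E\int_0^\tau|\cL\Psi-\tilde\lambda|\le C\sqrt{T(1+I)} .
\end{equation}

Choose $f=\max\Psi-\Psi$ if $\tilde\lambda\ge0$, and $f=\Psi-\min\Psi$ otherwise. Then $\cL f\le|\cL\Psi-\tilde\lambda|-|\tilde\lambda|$. Since $\E f(X_\tau)\ge0$,
\[
|\tilde\lambda|\,\E\tau\le C\sqrt{T(1+I)},\qquad\text{and hence}\qquad D\le C\sqrt{T(1+I)} .
\]
By \eqref{ID}, $I\le C$ and $D\le C\sqrt T$, with $C$ independent of $T$ and $\Lambda$.

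Take $\Lambda=\sqrt N$ and $T=\ve_0N$, with $\ve_0$ so small that $\PP(\tau<T)\le1/2$. Then $\E\tau\ge T/2$, and $|\tilde\lambda|\le CN^{-1/2}$.~~$\diamond$

\medskip
We now know that $T|\tilde\lambda|\le C\sqrt T$. So \eqref{qv} and \eqref{ID} give, for \emph{both} choices of $f$,
\begin{equation}\label{both}
\E\int_0^\tau\cE\le C,\qquad \E\int_0^\tau|\nabla\Psi|^2\le C\Lambda\sqrt T .
\end{equation}

\section{The large population limit}\label{s5}

\begin{thm}\label{T3}
Assume {\bf(H)} and {\bf(F)}. For every $N\ge2$, every symmetric solution of \eqref{nash} has the following properties.
\begin{description}
\item{\it(i)} {\bf[Trajectories]} For every initial state and every $T>0$,
\[
\E\int_0^T\Big(\Av|\alpha^i(X_t)-\hat\alpha(X^i_t)|^2+\|m_{X_t}-\hat m\|_*^2\Big)dt\le C\Big(1+\frac TN\Big).
\]
\item{\it(ii)} {\bf[Feedbacks and distributions]} For every $i$,
\[
\int\Big(|\alpha^i(x)-\hat\alpha(x^i)|^2+\|m_x-\hat m\|_*^2\Big)d\pi^N\le\frac CN,\qquad \Ent(\pi^N|\hat m^{\otimes N})\le C .
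\]
In particular, the law of $k$ players under $\pi^N$ is within $C\sqrt{k/N}$ of $\hat m^{\otimes k}$ in total variation.
\item{\it(iii)} {\bf[Value functions]} For every $i$,
\[
\int\big|\nabla\big(v^i(x)-u(x^i)\big)\big|^2d\pi^N\le CN^{-0.08}.
\]
\end{description}
\end{thm}

The theorem follows from a global bound on $\Psi$. The exponent has not been optimized.

\begin{prop}\label{osc}
For $N$ large, $\max\Psi-\min\Psi\le2N^{0.42}$.
\end{prop}

\noindent{\it Proof of Theorem \ref{T3}.} For bounded $N$ the claims follow from {\bf(H)} and elliptic estimates, so let $N$ be large. Put $I=\E\int_0^T\cE$. Apply It\^o's formula to $(\Psi-\min\Psi)^2$, and use Proposition \ref{osc}, \eqref{psieq} and Theorem \ref{T2}. This gives
\[
\E\int_0^T|\nabla\Psi|^2\le C\big(N+\sqrt{NTI}+T\big).
\]
By Lemma \ref{energy}, $I\le C(1+T/N+\sqrt{TI/N})$. Hence $I\le C(1+T/N)$, which proves {\it(i)}.

Letting $T\to\infty$ gives $\int\cE\,d\pi^N\le C/N$. Since $\pi^N$ is exchangeable, the first bound in {\it(ii)} follows. The second follows from Proposition \ref{facts}{\it(iii)}. The estimate of the marginals follows from superadditivity of entropy and Pinsker's inequality.

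Finally, $\int|\nabla\phi|^2d\pi^N=-\int\phi\,\cL\phi\,d\pi^N$ for every $\phi\in C^2$. By \eqref{weq}, both $\cL\Psi$ and $\cL y^i$ have norm $O(N^{-1/2})$ in $L^1(\pi^N)$. Taking $\phi=\Psi-\min\Psi$ and $\phi=y^i$ proves {\it(iii)}.~~$\diamond$

\n{\it Proof of Proposition \ref{osc}.} We use the setting \eqref{tau}, with either choice of $f$ and with
\[
T=N^{0.9},\qquad \Lambda=N^{0.42}.
\]
It suffices to prove that, along any sequence of symmetric solutions with $N\to\infty$,
\begin{equation}\label{goal}
\liminf\rho(f\le\Lambda)\ge3/4 .
\end{equation}
Indeed, the sets $\{\Psi\ge\max\Psi-\Lambda\}$ and $\{\Psi\le\min\Psi+\Lambda\}$ then intersect.

Steps 1--3 show that $z^i$ is the linear response to the expected future costs, up to an error smaller than $N^{-1/2}$. Steps 4 and 5 deduce that $\sum_i|z^i|^2$ is typically of order one. Step 6 compares $X$ with $N$ independent players.

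By \eqref{both},
\begin{equation}\label{start}
\E\int_0^\tau\cE\le C,\qquad \E\int_0^\tau|\nabla\Psi|^2\le CN^{0.87}.
\end{equation}
Write $\E_t$ for conditional expectation at time $t$. For a process $0\le\xi_t\le C$ and a fixed $a>0$, Fubini's theorem gives
\begin{equation}\label{fub}
\E\int_0^\tau\Big(\int_0^\infty e^{-as}\,\E_t\xi_{t+s}\,ds\Big)dt\le C+C\,\E\int_0^\tau\xi_t\,dt .
\end{equation}

\n{\bf Step 1.} Let $g=\tilde F-\langle\tilde F,\hat m\rangle$. This is a bounded Lipschitz map from $\T^{Nd}$ to $H^4_0$. Define
\begin{equation}\label{Vdef}
V(\cdot\,;x)=\int_0^\infty e^{t\cA}\,\E\big[g(X_t)\,\big|\,X_0=x\big]dt\ \in H^4_0 .
\end{equation}
The function $V(\xi;x)$ is invariant under permutations of $x$, and $\|V\|\le C$. It solves $-(\cA_\xi+\cL_x)V=g$, so it is $C^2$ in $(\xi,x)$ by Schauder estimates.

Put $\zeta^i=\|\nabla_{x^i}V(\cdot\,;x)\|_{H^3}$. We claim that
\begin{equation}\label{Vest}
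\E\int_0^\tau\Big(\|V\|^2+\sum_i(\zeta^i)^2\Big)\le C .
\end{equation}
The bound on $\|V\|^2$ follows from $\|g\|\le C\|\mu\|_*$, \eqref{fub} and \eqref{start}. For the other term, apply It\^o's formula to $\|V(\cdot\,;X_t)\|_{H^3}^2$, one Fourier mode at a time. The drift is
\[
2\sum_i(\zeta^i)^2-2(V,\cA V+g)_{H^3},
\]
and the scalar product is $O(\|V\|^2+\|\mu\|_*^2)$. This proves \eqref{Vest}.

Now set
\[
\tilde w^i=w^i-V(x^i;x),\qquad \tilde y^i=\tilde w^i-\Av\tilde w^j .
\]
The family $(\tilde y^i)$ is symmetric and bounded. We have
\[
\cL[V(x^i;x)]=-g(x^i)+z^i\cdot\nabla_\xi V(x^i;x)+2\,\mathrm{tr}\,\nabla_\xi\nabla_{x^i}V(x^i;x),
\]
and the last term is $O(\zeta^i)$. Since $\tilde F(x^i)-g(x^i)$ does not depend on $i$, \eqref{weq} gives
\begin{equation}\label{yeq}
-\cL\tilde y^i=s^i-\Av s^j,\qquad |s^i|\le C\big(\ell^i+\|V\|^2+\zeta^i+1/N\big).
\end{equation}
Differentiating the definition of $\tilde y^i$, we find
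\begin{equation}\label{grad}
\nabla_iw^i=\nabla_\xi V(x^i;x)+\nabla_i\tilde y^i+O(\beta^i),\qquad \beta^i:=|\nabla_i\Psi|+\zeta^i+1/N .
\end{equation}
By \eqref{start}, \eqref{Vest} and $T\le N$,
\begin{equation}\label{small}
\E\int_0^\tau\Big(\Av|s^i|+\big(\Av(\zeta^i)^2\big)^{1/2}\Big)\le C,\qquad \E\int_0^\tau\Av(\beta^i)^2\le CN^{-0.13}.
\end{equation}

\n{\bf Step 2.} We show that
\begin{equation}\label{ysmall}
\E\int_0^\tau\Av|\nabla\tilde y^i|^2\le C,\qquad \E\int_0^\tau\Av(\tilde y^i)^2\le C\sqrt T .
\end{equation}
The first bound follows from It\^o's formula for $\Av(\tilde y^i)^2$, together with \eqref{yeq} and \eqref{small}.

For the second, note that $\int\tilde y^id\pi^N=0$ by exchangeability. So there is a unique $\phi^i$ with $-\cL\phi^i=\tilde y^i$ and $\int\phi^id\pi^N=0$. This family is symmetric and sums to zero, so $|\phi^i|\le C$ by Theorem \ref{T1}. It\^o's formula for $(\phi^i)^2$ gives $\E\int_0^\tau|\nabla\phi^i|^2\le CT$. Now integrate the identity
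\[
(\tilde y^i)^2=-\cL(\phi^i\tilde y^i)+\phi^i\cL\tilde y^i+2\nabla\phi^i\cdot\nabla\tilde y^i
\]
along $X$, average in $i$, and use the Cauchy--Schwarz inequality.

\n{\bf Step 3.} Define the error in the linear response by
\[
e^i=z^i+\Gamma(x^i)\nabla_\xi V(x^i;x).
\]
By \eqref{grad} and Taylor's formula for $H_p$,
\begin{equation}\label{ebound}
|e^i|\le C\big(|\nabla_i\tilde y^i|+\beta^i+\|V\|^2\big),\qquad |e^i|^2\le C\big(\ell^i+\|V\|^2\big).
\end{equation}
By \eqref{breg}, \eqref{yeq} and \eqref{grad}, there is a constant $\theta\ge1$ such that
\[
|s^i|\le\theta|\nabla\tilde y^i|^2+C\big(\|V\|^2+(\beta^i)^2+\zeta^i+1/N\big).
\]
Set
\[
\psi(y)=\mathrm{sgn}(y)(e^{\theta|y|}-1),\qquad \Phi=\Av\psi(\tilde y^i)^2,\qquad \kappa=N^{-1/8},\qquad \Xi=(\Phi+\kappa^2)^{1/2}.
\]
The function $\psi^2$ is $C^2$. Moreover $\psi'\ge1$ and $\psi\psi''=\theta|\psi|\psi'$.

By the Cauchy--Schwarz inequality, the Hessian of $\Xi$ with respect to $\tilde y$, evaluated at a vector $q\in\R^N$, is at least
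\[
\Xi^{-1}\Av\big((\psi\psi''+\kappa^2\Xi^{-2})(q^i)^2\big).
\]
Here and below $\psi$ and its derivatives are evaluated at $\tilde y^i$. Therefore
\[
\cL\Xi\ge\Xi^{-1}\Av\Big(|\psi|\psi'\big(\theta|\nabla\tilde y^i|^2-|s^i|-|\Av s^j|\big)\Big)+\kappa^2\Xi^{-3}\Av|\nabla\tilde y^i|^2 .
\]
Since $\psi'(\tilde y^i)$ is bounded and $\Xi\ge\max\{\Phi^{1/2},\kappa\}$, the first term is at least
\[
-C\Big(\Av|s^i|+\|V\|^2+\big(\Av(\zeta^i)^2\big)^{1/2}+\frac1N+\frac1\kappa\Av(\beta^i)^2\Big).
\]
By \eqref{Vest} and \eqref{small}, the expected integral of this expression over $[0,\tau]$ is bounded. As $\Xi$ is bounded too, It\^o's formula gives
\begin{equation}\label{good}
\E\int_0^\tau\one_{\{\Phi\le\kappa^2\}}\Av\big(|\nabla\tilde y^i|^2+(\beta^i)^2\big)\le CN^{-1/8}.
\end{equation}
On the other hand, \eqref{ysmall} gives
\[
\E\int_0^\tau\one_{\{\Phi>\kappa^2\}}\le C\sqrt T/\kappa^2=CN^{0.7}.
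\]
Use the first bound in \eqref{ebound} where $\Phi\le\kappa^2$, and the second elsewhere. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eL1}
\E\int_0^\tau\Av|e^i|\le C\big((TN^{-1/8})^{1/2}+1+N^{0.35}\big)\le CN^{0.39}.
\end{equation}

\n{\bf Step 4.} Equation \eqref{mueq} can be written as $d\mu=(\cA^*\mu+\cB V+h_1)dt+d\cM$, with
\[
h_1=\Div\big(\mu\,\Gamma\nabla_\xi V-\Av(e^i\delta_{X^i})\big).
\]
Put also $h_2=g-\cC\mu$. Since $\mu$ is bounded in $H^{-2}$, interpolation gives $\|\mu\|_{H^{-3}}\le C\|\mu\|_*^{1/2}$. As $H^3$ is an algebra,
\[
\|h_1\|_*+\|h_2\|\le Cb,\qquad b:=\|V\|\,\|\mu\|_*^{1/2}+\|\mu\|_*^2+\Av|e^i| .
\]
The function $b$ is bounded. By H\"older's inequality and \eqref{eL1},
\[
\E\int_0^\tau b\le C(T^{1/4}+N^{0.39})\le CN^{0.39}.
\]

For each $t$, the map $s\mapsto(\E_t\mu_{t+s},\E_tV_{t+s})$ is a bounded solution of \eqref{lin}, with $h_1,h_2$ replaced by their conditional expectations. For $V$ this follows from \eqref{Vdef} and the Markov property. Lemma \ref{linlem} gives
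\[
\|V_t-\cK\mu_t\|\le CU_t,\qquad U_t:=\int_0^\infty e^{-\gamma s}\,\E_tb_{t+s}\,ds .
\]
Write $\cB V=\cB\cK\mu+\cB(V-\cK\mu)$ in the equation for $\mu$. Duhamel's formula gives $\mu=\mu^0+\mu^1$, with
\begin{equation}\label{split}
\mu^0_t=\int_0^tG_{t-s}\,d\cM_s,\qquad \|\mu^1_t\|_*\le CU'_t,\qquad U'_t:=e^{-\gamma t}+\int_0^te^{-\gamma(t-s)}(U_s+b_s)\,ds .
\end{equation}
By the Burkholder--Davis--Gundy inequality and \eqref{fub},
\begin{equation}\label{mom}
\sup_t\E\|\mu^0_t\|_*^4\le CN^{-2},\qquad \E\int_0^\tau(b+U+U')\le CN^{0.39}.
\end{equation}
Thus $\E\int_0^\tau\|\mu\|_*\le CN^{0.4}$. By \eqref{psieq} and Theorem \ref{T2}, $D\le CN^{0.4}$. Then \eqref{qv} gives
\begin{equation}\label{nostop}
\PP(\tau<T)\le CN^{-0.02}.
\end{equation}

\n{\bf Step 5.} Let $S=\lceil N^{0.001}\rceil$. Let $t_0$ be uniform on $[0,T/2]$ and independent of $X$, and put $J=[t_0,t_0+2S]$. We write $O_P(a_N)$ for random variables that are tight after division by $a_N$.

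If $\xi\ge0$ and $\E\int_0^\tau\xi\le K$, then $\E[\xi_{t_0+s}\one_{\{t_0+s<\tau\}}]\le2K/T$ for each $s\ge0$. In view of \eqref{nostop},
\[
\xi_{t_0}=O_P(K/T),\qquad \int_J\xi=O_P(SK/T).
\]
We draw three consequences.

First, $e^{-\gamma t}U_t$ is a nonnegative supermartingale. The maximal inequality on each of the $2S$ unit intervals of $J$, together with \eqref{mom}, gives $\sup_JU=O_P(SN^{-0.51})$. The same bound holds for $\sup_JU'$, which is at most $U'_{t_0}+\int_J(U+b)$. Hence
\begin{equation}\label{Asup}
\sup_JA=O_P(SN^{-0.51}),\qquad A:=\|V-\cK\mu\|+\|\mu^1\|_* .
\end{equation}

Second, the drift of $\Phi$ and the rate of its quadratic variation are both $O(\Av(|s^i|+|\nabla\tilde y^i|^2))$. By \eqref{small} and \eqref{ysmall}, $\sup_J\Phi=O_P(\sqrt{S/T})$. So $\Phi\le\kappa^2$ on all of $J$ with probability tending to one.

Third, $\|V\|\le C(\|\mu^0\|_*+A)$. Hence \eqref{ebound}, \eqref{good}, \eqref{mom} and \eqref{Asup} give
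\[
\int_J\sum_i|e^i|^2=O_P\big(SN^{7/8}/T\big)=O_P(SN^{-0.025}).
\]

Recall that $z^i=e^i-\Gamma\nabla_\xi V$, and put $\varrho=C(\sum_i|e^i|^2+NA^2)$. We have proved that, for a constant $C_0$,
\begin{equation}\label{key}
\sum_i|z^i|^2\le C_0N\min\{\|\mu^0\|_*^2,\|\mu\|_*^2\}+\varrho,\qquad \int_J\varrho\,dt\to0\ \text{ in probability.}
\end{equation}

\n{\bf Step 6.} Let $\nu$ be the law of $X_{t_0+S}$. Modify $X$ by setting $z=0$ from the first time at which $\int_{t_0}^t\varrho=1$. Let $\tilde\nu$ be the law of the modified process at time $t_0+S$. By \eqref{key}, the total variation distance between $\nu$ and $\tilde\nu$ tends to zero. By Proposition \ref{facts}{\it(iii)}, \eqref{mom} and \eqref{key},
\[
\Ent(\tilde\nu|\rho)\le CNe^{-\omega S}+C\le C' .
\]

Consider two laws on paths over a time interval $[0,S_0]$, both with initial distribution $\nu$. Let $\PP'$ be the law of the equilibrium process, and $\QQ$ the law of the process with drifts $\hat\alpha(X^i)$. By Proposition \ref{facts}{\it(iii)} and Pinsker's inequality, we can fix $S_0$, independent of $N$, such that
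\begin{equation}\label{mix}
\rho(f\le\Lambda)\ge\QQ\big(f(X_{S_0})\le\Lambda\big)-\tfrac14-o(1).
\end{equation}
Define
\[
\varrho'(x)=\Big(\sum_i|z^i|^2-C_0N\|\mu\|_*^2\Big)_+,\qquad
B=\Big\{\int_0^{S_0}\varrho'\ge1\Big\}\cup\{f(X_{S_0})>\Lambda\}.
\]
By \eqref{key} and \eqref{nostop}, $\PP'(B)\to0$. It remains to show that $\QQ(B)\to0$.

The variable $N\|\mu\|_*^2$ is tight under $\nu$, by \eqref{mom} and \eqref{Asup}. Under $\QQ$, equation \eqref{mueq} holds without the term containing $z$. By Proposition \ref{facts}{\it(ii)}, conditionally on $X_0$, the variable $Z=\int_0^{S_0}N\|\mu\|_*^2$ is therefore tight under $\QQ$.

Given $K$, let $\sigma$ be the minimum of $S_0$ and the first time at which $\int_0^t\sum_i|z^i|^2=C_0K+1$. The event
\[
B'=\Big\{\int_0^\sigma\varrho'\ge1\Big\}\cup\{\sigma=S_0,\ f(X_{S_0})>\Lambda\}
\]
depends only on the path up to time $\sigma$, and $B\cap\{Z\le K\}\subset B'\subset B$. Up to time $\sigma$, the Girsanov density of $\QQ$ with respect to $\PP'$ has second moment at most $e^{C_0K+1}$. Hence
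\[
\QQ(B)\le\QQ(Z>K)+\big(e^{C_0K+1}\,\PP'(B)\big)^{1/2}.
\]
Let $N\to\infty$ and then $K\to\infty$. We get $\QQ(B)\to0$, and \eqref{mix} gives \eqref{goal}.~~$\diamond$

\section{Examples}\label{s6}

\subsection{Primary and secondary costs}

A periodic analogue of the limit costs in \cite{BP} is
\[
F(\xi,m)=f_0(\xi)+(K*m)(\xi)+G\Big(\int\varphi_1\,dm,\dots,\int\varphi_n\,dm\Big),
\]
with $f_0,K,G,\varphi_j$ smooth. It satisfies {\bf(F)} if $K$ is even and has nonnegative Fourier coefficients.

In the terminology of \cite{BP}, the last term is a secondary cost: it changes $\hat\lambda$, but not $u$ or $\hat m$. Costs of this type let players with memory punish one another, and they produce the interval of limit values in \cite{CR}. Under {\bf(H)}, Theorems \ref{T2} and \ref{T3} show that symmetric stationary Markov equilibria have a single limit, however large $G$ is.

\subsection{Quadratic control costs}

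For $d\le3$, condition {\bf(H)} holds for $H=\sqrt{1+|p|^2}$. It also holds for $H=h(|p|)-b(\xi)\cdot p$, where $b$ is smooth and $h$ is smooth, convex, equal to $s^2/2$ on $[0,R]$, and affine for large $s$.

Since $R$ is arbitrary, we obtain a conditional result for the quadratic Hamiltonian $|p|^2/2-b(\xi)\cdot p$. For $d\le3$ and under {\bf(F)}, Theorems \ref{T2} and \ref{T3} hold along any sequence of symmetric solutions whose feedbacks are bounded uniformly in $N$.

\begin{rem}\rm
The theorems do not extend as they stand to the unbounded setting of \cite{BP}. On $\R$ take $H=p^2/2$ and the running cost $(x^i)^2/2-\bar x^2$, where $\bar x=\Av x^j$. The coupling is monotone, $u=\xi^2/2$, and $\hat\lambda=1$.

The functions $v^i=(x^i)^2/2+Ns\,\bar x^2/2$ solve the Nash system, with $\lambda^N=1+s$, whenever
\[
(2N-1)s^2+2Ns+2=0 .
\]
For large $N$ one root is $s=-1+\frac1{2N}+O(N^{-2})$. The corresponding process is ergodic, because $\bar x$ has drift $-(1+s)\bar x$. Yet $\lambda^N\to0\ne\hat\lambda$. Here $\Psi=Ns\,\bar x^2/2$ has no minimum point.
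\end{rem}

\begin{rem}\rm
Theorem \ref{T1} uses symmetry, boundedness of the controls and $d\le3$ in an essential way. Its Step 1 compares two players at distance $\ve\ll N^{-1/2}$. In dimension $d\ge3$ a player has about $N\ve^{d-2}$ such encounters per unit time, and for $d\ge4$ this number tends to zero. We do not know whether Theorems \ref{T2} and \ref{T3} hold for $d\ge4$, for non-symmetric solutions, or for unbounded controls on the torus.
\end{rem}

\end{document}
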